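# Fair on Every Layer: The Cost of Dividing Each Facility Without Envy

Claude

*Autonomous unpublished manuscript*

## Abstract

In multi-layered cake cutting, $n$ agents share $m\le n$ facilities over time, and nobody may use two facilities at once. We ask what it costs to divide *every facility* without envy, for agents with additive valuations. When $n$ is a power of two, we show that a complete division takes $\Theta(nm^2)$ intervals in the worst case; the construction in the literature gives $O(n^2m^2)$. The bound $\Theta(nm^2)$ holds for every $n$ if time may be left unused and each agent is owed a fixed fraction $c\in(0,1)$ of her proportional share of every facility. We then allow one interval per agent and facility, again with unused time. The best share of each facility that can be guaranteed is then exactly $1/(nm)$, against $1/(n+m-1)$ without envy-freeness. It is $\Theta(\log(2m)/(nm))$ when all normalized densities are at least $1/2$.

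## 1 Introduction

Suppose that the members of a laboratory share a microscope, a sequencer and a clean room. Everyone needs all three, and each facility has its own manager and its own booking sheet. If Alice complains that Bob has better microscope hours, the manager of the microscope can hardly reply that she did well on the sequencer. Each sheet has to be fair by itself. Still, the sheets cannot be filled in independently, because Alice can be in only one place at a time.

Hosseini, Igarashi and Searns (2020) introduced *multi-layered cake cutting* to model this constraint. Each facility is a layer, and an allocation is *feasible* if no agent holds overlapping time intervals. They set aside the naive approach of dividing each layer separately, in part because it may be infeasible, and they measure fairness by the sum of an agent's values over the layers. Later work does the same.

The goal of the naive approach is nevertheless attractive. It needs no exchange rates between facilities, and it yields envy-freeness whatever those rates are. This leads to our question:

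> *How much must a feasible schedule be fragmented, or how much time must be wasted, if every layer is to be envy-free on its own?*

### 1.1 Our Results

We call such a schedule *layerwise envy-free* (LEF). Its *size* is its total number of intervals. Its *share* is the least fraction of any layer that any agent receives, by her own valuation. Without feasibility, size $nm$ suffices for LEF with share $1/n$.

Our main finding is that feasibility costs a factor of about $m$, to be paid in size or in share. This factor does not grow with the number of agents. Table 1 gives the precise statements.

| Requirement | Quantity | Worst-case value | Theorem |
|---|---|---|---|
| LEF, complete, $n$ a power of two | size | $\Theta(nm^2)$ | 1 |
| LEF, share $c/n$, fixed $c\in(0,1)$ | size | $\Theta(nm^2)$ | 2, 3 |
| LEF, share $u/n$, $\frac1m\le u\le\frac12$ | size | $O(unm^2)$ and $\Omega\big(\frac{unm^2}{\log(2/u)}\big)$ | 2, 3 |
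| Contiguous | share | $1/(n+m-1)$ | 4 |
| Contiguous, LEF | share | $1/(nm)$ | 5 |
| Contiguous, LEF, densities $\ge\frac12$ | share | $\Theta\big(\frac{\log 2m}{nm}\big)$ | 6 |

*Table 1: Results for feasible allocations with $m\le n$. All rows but the first allow unallocated cake.*

The upper bounds on size rest on one idea. We rearrange the cake into $O(m)$ non-overlapping "tracks" and cut these into pieces, so that on every layer every agent has a favorite piece in *every* track. Each track can then be reserved for its own group of agents without creating envy.

### 1.2 Related Work

To our knowledge, layerwise envy-freeness has not been studied. The closest result is Theorem 3 of Hosseini et al. (2020). Its proof uses the theorem of Alon (1987) to divide each layer *perfectly*, so that everyone values all its pieces equally. The outcome is therefore LEF. Applied with $n$ parts, this argument gives size $O(n^2m^2)$. No argument through perfect divisions can do better than order $n^2m$, since $n$ agents with disjoint intervals of interest then force $n(n-1)$ cuts on each layer.

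For values summed over the layers, Igarashi and Meunier (2021) proved that feasible contiguous envy-free allocations exist when $n$ is a prime power, and that proportional ones exist for all $n\ge m$. Sanpui (2022) studied procedures for proportionality. These guarantees allow an agent to get nothing on a given layer.

Work on multiple cakes (Nyman, Su and Zerbib, 2020; Segal-Halevi, 2021) has no overlap constraint. The fraction $1/(n+m-1)$ also appears in Segal-Halevi's setting, when each agent gets one interval from one of $m$ cakes. The example in Theorem 4 embeds that obstruction in our model.

We borrow several techniques. Cuts are encoded by spheres as in Hobby and Rice (1965). Lemma 2 is a form of the Borsuk–Ulam theorem of Gromov (2003); see Memarian (2011). We pass from averaged demands to assignments as in Gale (1984), a step that Jojić, Panina and Živaljević (2021) and Igarashi and Meunier also combine with equivariant topology. Two lower bounds use the familiar fact that permuting envy-free bundles cannot raise welfare (see Halpern and Shah, 2019). One also uses a random disperser in the sense of Sipser (1988).

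## 2 Our Model

There are agents $N=[n]$ and layers $L=[m]$, with $m\le n$. Each layer is a copy of $[0,1]$. A *piece* is a finite union of intervals, and $|X|$ denotes its length. We ignore finite sets of points throughout.

Agent $i$ has a probability measure $\mu_{ij}$, given by a density, on each layer $j$. Thus we normalize each layer separately. Our positive results for arbitrary densities also cover shorter layers, by padding them with worthless cake.

A *layered piece* $\mathcal X=(X_j)_{j\in L}$ consists of one piece of each layer, and we write $\mu_{ij}(\mathcal X)=\mu_{ij}(X_j)$. It is a *track* if the sets $X_j\subseteq[0,1]$ are pairwise disjoint. Its *size* is the total number of maximal intervals of the $X_j$. The size of a list of layered pieces is the sum of their sizes.

A *multi-allocation* gives disjoint layered pieces $\mathcal A_i=(A_{ij})_{j\in L}$ to the agents. It is

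- *feasible* if every $\mathcal A_i$ is a track;
- *contiguous* if every $A_{ij}$ is an interval;
- *complete* if the whole cake is allocated.

**Fairness.** A multi-allocation is *layerwise envy-free* (LEF) if $\mu_{ij}(A_{ij})\ge\mu_{ij}(A_{i'j})$ for all $i,i',j$. Equivalently, it is envy-free for the valuations $\sum_j w_{ij}\mu_{ij}$ under every choice of weights $w_{ij}\ge0$. Its *share* is $\min_{i,j}\mu_{ij}(A_{ij})$. A complete LEF multi-allocation has share at least $1/n$.

**Example 1.** Alice and Bob both value layer 1 uniformly on $[0,\frac12]$ and layer 2 uniformly on $[\frac12,1]$. Giving one layer to each is envy-free under equal weights, but has share $0$. If they exchange layers at times $\frac14$ and $\frac34$, the result is LEF. A single exchange is not enough.

**Classical results.** We use three facts. The measures in them are given by densities.

- **(F1)** (Stromquist, 1980.) For $k$ agents, $[0,1]$ has an envy-free division into $k$ intervals.
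- **(F2)** (Gale, 1984; see Su, 1999.) For each $i\in[k]$, let $C^i_1,\dots,C^i_k$ be closed sets covering the simplex $\Delta^{k-1}$, with $x_r>0$ on $C^i_r$. Then $\bigcap_iC^i_{\pi(i)}\neq\emptyset$ for some permutation $\pi$.
- **(F3)** (Stromquist and Woodall, 1985.) Given $k$ finite measures on an interval and $\lambda\in[0,1]$, some union of at most $k$ intervals contains exactly a fraction $\lambda$ of each measure.

## 3 Existence of a balanced switching tree

We first generalize the diagonal pieces $LR$ and $RL$ of Hosseini et al. A *$b$-stack* is an ordered list of $b$ disjoint tracks, some of which may be empty. Its value is that of its union. The whole cake is a $b$-stack of size $m$ for every $b\ge m$.

Let $\mathcal T=(T_1,\dots,T_{2b})$ be a stack, and let $E\subseteq[0,b]$ be a finite union of intervals. Define the $b$-stack $LR(E,\mathcal T)$ as follows: at time $t$, its $r$-th track agrees with $T_r$ if $r-1+t\in E$, and with $T_{r+b}$ otherwise. Put $RL(E,\mathcal T)=LR([0,b]\setminus E,\mathcal T)$. We call this operation a *switch*. To switch a single track $T$, we regard it as the stack $(T,\emptyset)$.

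**Lemma 1.** *The stacks $LR(E,\mathcal T)$ and $RL(E,\mathcal T)$ partition the cake of $\mathcal T$. If $E$ has at most $d$ boundary points in $(0,b)$, their total size is at most $\mathrm{size}(\mathcal T)+2d$. For a single track it is at most $\mathrm{size}(\mathcal T)+d$.*

*Proof.* The first claim follows from the definition. A boundary point $r-1+t$ cuts only $T_r$ and $T_{r+b}$, at time $t$. A track has at most one interval containing $t$ in its interior. ∎

A point $x=(x_0,\dots,x_d)$ of the sphere $S^d$ encodes a set $E(x)$. Cut $[0,b]$ into consecutive intervals of lengths $bx_0^2,\dots,bx_d^2$, and keep those with $x_k>0$. Writing $LR(x,\mathcal T)$ for $LR(E(x),\mathcal T)$, we have
$$RL(x,\mathcal T)=LR(-x,\mathcal T).\tag{1}$$
The resulting tracks depend continuously on $x$ and $\mathcal T$, where distance is the length of the symmetric difference. So do their values.

We will perform a switch at every internal node of a complete binary tree. Give each internal node $v$ a dimension $d(v)\ge1$ that depends only on its depth, and let $X=\prod_vS^{d(v)}$. Let $W$ be the automorphism group of the rooted tree. For $w\in W$, put $\sigma(w,v)=1$ if $w$ maps the left child of $v$ to the left child of $w(v)$, and $\sigma(w,v)=-1$ otherwise. Then $W$ acts on both $X$ and $U=\prod_v\mathbb R^{d(v)}$ by
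$$(wx)_{w(v)}=\sigma(w,v)\,x_v.$$

**Lemma 2.** *Every continuous $W$-equivariant map $X\to U$ has a zero.*

*Proof.* The action on $X$ is free. Indeed, any $w\ne\mathrm{id}$ fixes some node $v$ while exchanging its children, and then $(wx)_v=-x_v$. Equivariant maps are therefore the sections of the vector bundle $(X\times U)/W$ over the closed manifold $X/W$. The rank of this bundle equals the dimension of its base.

The map that deletes the last coordinate of every $x_v$ is equivariant. Its zeros are transversal, and there are $2^k$ of them, where $k$ is the number of internal nodes. Since $|W|=2^k$, they form one orbit. The bundle thus has a section with exactly one zero, which is transversal. Hence its top Stiefel–Whitney class is nonzero, and every section has a zero. ∎

The next lemma is the main step of our constructions.

**Lemma 3.** *Let $n=qs$, where $q$ and $s$ are powers of two, and partition the agents into groups $G_1,\dots,G_q$ of size $s$. Let $\mathcal T$ be a $q$-stack of size at most $2nm$. Then the cake of $\mathcal T$ can be partitioned into an LEF multi-allocation of size at most $3nmq$ in which the bundles of each group together form a track. In particular, this multi-allocation is feasible, and $\mu_{ij}(A_{ij})\ge\mu_{ij}(\mathcal T)/n$.*

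*Proof.* The case $n=1$ is trivial. Otherwise, take the complete binary tree with $n$ leaves, and let $g_1,\dots,g_q$ be its nodes of depth $\log_2q$. Call the $q-1$ nodes of smaller depth *upper*, and the other $n-q$ internal nodes *lower*. Put $d(v)=nm$ for upper nodes and $d(v)=qm$ for lower nodes. We denote the children of $v$ by $v0$ and $v1$.

Given $x\in X$, place $\mathcal T$ at the root and define
$$\mathcal T_{v0}(x)=LR(x_v,\mathcal T_v(x)),\qquad \mathcal T_{v1}(x)=RL(x_v,\mathcal T_v(x)).$$
Each $g_c$ carries a single track, which is partitioned among the $s$ leaves below it. By Lemma 1, the leaves have total size at most
$$2nm+2nm(q-1)+qm(n-q)\le3nmq.$$
By (1) and induction on depth, $\mathcal T_{w(v)}(wx)=\mathcal T_v(x)$ for all $w\in W$.

Fix $\eta>0$. For each $i$ and $j$, let $p_{ij}(\cdot,x)$ be the probability distribution on the leaves $\ell$ that is proportional to
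$$\max\Big\{0,\ \mu_{ij}(\mathcal T_\ell(x))-\max_{\ell'}\mu_{ij}(\mathcal T_{\ell'}(x))+\eta\Big\}.$$
It is continuous in $x$, and it is supported on leaves within $\eta$ of the best one for $i$ on layer $j$. For a node $v$, let $p_{ij}(v,x)$ be the total probability of the leaves below $v$. Define $F:X\to U$ by
$$F_v(x)=\begin{cases}\big(p_{ij}(v0,x)-p_{ij}(v1,x)\big)_{i\in N,\,j\in L}&\text{if $v$ is upper,}\\[4pt]\Big(\sum_{i\in G_c}\big(p_{ij}(v0,x)-p_{ij}(v1,x)\big)\Big)_{c\in[q],\,j\in L}&\text{if $v$ is lower.}\end{cases}$$
Each lower node balances all $q$ groups, although only one group will use it. Together with $p_{ij}(w(v),wx)=p_{ij}(v,x)$, this makes $F$ equivariant. By Lemma 2, $F$ has a zero $x$.

The upper equations give $p_{ij}(g_c,x)=1/q$ for all $i,j,c$. Hence $\sum_{i\in G_c}p_{ij}(g_c,x)=s/q$. The lower equations then give $\sum_{i\in G_c}p_{ij}(\ell,x)=1/q$ for each leaf $\ell$ below $g_c$.

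For fixed $c$ and $j$, the matrix $(q\,p_{ij}(\ell,x))$, indexed by $G_c$ and the leaves below $g_c$, is therefore doubly stochastic. By Birkhoff's theorem, its support contains a bijection $\pi_{cj}$ from $G_c$ to these leaves.

Let $\eta\to0$ along a sequence on which $x$ converges and all the $\pi_{cj}$ are constant. At the limit, give each $i\in G_c$ the $j$-th layer of the leaf $\pi_{cj}(i)$, for every $j$. Each layer of each leaf is assigned exactly once. On every layer, each agent receives a most valuable one of the $n$ pieces. Finally, group $G_c$ receives exactly the track at $g_c$. ∎

## 4 Layerwise envy-freeness with non-connected pieces

### 4.1 Complete allocations

**Theorem 1.** *If $n$ is a power of two, then a complete feasible LEF multi-allocation of size less than $6nm^2$ exists. Conversely, for all $n\ge m$ there is an instance in which every complete feasible LEF multi-allocation has size at least $nm(m-1)+m$, and at least $nm$.*

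*Proof.* Let $q$ be the least power of two with $q\ge m$. Then $q$ divides $n$ and $q<2m$. Apply Lemma 3 to the whole cake.

For the converse, let every $\mu_{ij}$ be uniform on $B_i=[\frac{i-1}n,\frac in]$. Consider a complete feasible LEF multi-allocation and put $x_{ij}=\mu_{ij}(A_{ij})$. All $x_{ij}$ are positive, so the size is at least $nm$. Feasibility gives $\sum_jx_{ij}\le1$, and hence $\sum_j1/x_{ij}\ge m^2$.

On layer $j$, nobody holds more than a fraction $x_{ij}$ of $B_i$, since otherwise $i$ would envy her. So this layer has at least $1/x_{ij}-1$ cuts in the interior of $B_i$. In total there are at least $n(m^2-m)$ cuts, and the size is the number of cuts plus $m$. ∎

### 4.2 Any number of agents

When $n$ is not much larger than $m$, we can afford a perfect division, provided that it is built from switches.

**Lemma 4.** *For all $n\ge m$, a complete feasible LEF multi-allocation of size $O(n^2m)$ exists.*

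*Proof.* Let $\mathrm{val}(\mathcal T)\in\mathbb R^{nm}$ list the values $\mu_{ij}(\mathcal T)$. Take two disjoint $a$-stacks $\mathcal T,\mathcal T'$ and $\lambda\in[0,1]$. Laying the tracks of each stack end to end defines $2nm$ measures on $[0,a]$. Switch along the set that (F3) gives for these measures. This produces an $a$-stack of value $\lambda\,\mathrm{val}(\mathcal T)+(1-\lambda)\,\mathrm{val}(\mathcal T')$ and a complementary $a$-stack. Such a *mixing step* adds $O(nm)$ to the size.

From a $b$-stack with $b\ge2$, we can split off one track of average value in $O(\log^2b)$ steps. Group the tracks according to the binary expansion of $b$. In a group of $2^h$ tracks, $h$ steps with $\lambda=\frac12$ yield a track with the average value of the group. At most $\log_2b$ further steps form the required weighted average of these tracks.

To turn a $b$-stack into $b$ tracks of equal value, first split off an average track if $b$ is odd. Then mix the remaining tracks into two $\lfloor b/2\rfloor$-stacks of equal value, and recurse. The number of steps satisfies $f(1)=0$ and $f(b)\le2f(\lfloor b/2\rfloor)+O(\log^2b)$, so $f(b)=O(b)$. Apply this to the whole cake with $b=n$, and give one track to each agent. ∎

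**Theorem 2.** *Let $n\ge m$ be arbitrary. A feasible LEF multi-allocation, possibly incomplete, exists with*

1. *share at least $(1-\varepsilon)/n$ and size $O(nm^2/\varepsilon)$, for each $\varepsilon\in(0,1)$;*
2. *share at least $u/n$ and size at most $6nm+48unm^2$, for each $u\in(0,\frac12]$.*

*Proof.* (1) Let $q$ be the least power of two with $q\ge m$. If $n<2q/\varepsilon$, use Lemma 4.

Otherwise, put $r=\lceil n/q\rceil$, so that $qr\le(1+\varepsilon/2)n$. Choose a power of two $s$ with $2r/\varepsilon\le s<4r/\varepsilon$, and let $t=\lfloor s/r\rfloor\ge(1-\varepsilon/2)s/r$. Split the agents into $q$ groups of at most $r$ agents. Replace each agent by $t$ clones, and fill each group up to size $s$ with dummy agents. Apply Lemma 3 to the whole cake. Give each real agent the bundles of her clones, and discard those of the dummies.

The clones of an agent belong to one group, so the result is feasible. On each layer every real agent receives $t$ of the $qs$ pieces, all of them favorites of hers. The result is therefore LEF, with share at least
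$$\frac t{qs}\ge\frac{1-\varepsilon/2}{(1+\varepsilon/2)n}\ge\frac{1-\varepsilon}n.$$
Its size is at most $3(qs)mq=O(nm^2/\varepsilon)$.

(2) Let $\hat n$ and $\hat m$ be the least powers of two with $\hat n\ge n$ and $\hat m\ge m$. Add dummies to reach $\hat n$ agents. Let $q\in\{1,2,4,\dots\}$ be least with $q\ge2u\hat m$. Then $q\le\hat m\le \hat n$ and $q\le\max\{1,8um\}$.

Consider a $2b$-stack of size at most $2\hat nm$. By (1) and the Borsuk–Ulam theorem, some $x\in S^{\hat nm}$ makes $LR$ and $RL$ equal in all $\hat nm$ measures. By Lemma 1, one of these two stacks again has size at most $2\hat nm$.

Starting from the whole cake as an $\hat m$-stack and repeating this step, we obtain a $q$-stack of size at most $2\hat nm$ that is worth $q/\hat m$ in every measure. Apply Lemma 3 and discard the dummies' bundles. The share is at least $q/(\hat m\hat n)\ge u/n$, and the size is at most $3\hat nmq\le6nm+48unm^2$. ∎

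### 4.3 A lower bound that allows waste

The lower bound of Theorem 1 used completeness. We now show that wasting a constant fraction of the cake saves only a constant factor. The idea is that envy-freeness keeps sending each agent to her preferred hours, which she can attend on only one layer.

**Theorem 3.** *Let $n\ge m$ and $u\in(0,1]$, and put $d=\lceil\log_2(50/u)\rceil$. There is an instance in which every feasible LEF multi-allocation of share at least $u/n$ has size at least $unm^2/(128d)$. In this instance each agent has the same density on all layers, with values in $[\frac12,2]$.*

*Proof.* Cut $[0,1]$ into $K=\lceil8n/u\rceil\le9n/u$ equal *cells*. For each cell, draw $d$ agents independently and uniformly, and call them its *fans*. For $T\subseteq N$, call a cell *$T$-bad* if all its fans lie in $T$. The probability that some $T$ with $|T|\le n/2$ has at least $n$ bad cells is at most
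$$2^n\binom Kn2^{-dn}\le\Big(\frac{18e}{u2^d}\Big)^n<1.$$
Fix an outcome in which this does not happen. For every such $T$, the $T$-bad cells then have total length less than $u/8$.

Let $H_i$ be the union of the cells of which $i$ is a fan, so that $\sum_i|H_i|\le d$. On every layer, let $\mu_{ij}(X)$ be proportional to $|X|+|X\cap H_i|$. The densities lie in $[\frac12,2]$.

Take a feasible LEF multi-allocation of share at least $u/n$. Each piece $A_{ij}$ has length at least $u/(2n)$. Fix a layer $j$, and let $nk_j$ be its number of intervals, so that $k_j\ge1$. Join agent $i$ to the piece $A_{i'j}$ if
$$|A_{i'j}\cap H_i|\ge\frac u{32nk_j}.$$

We claim that a maximal matching in this bipartite graph has at least $n/4$ edges. Suppose not, and let $T$ be the set of matched agents. Fewer than $n/4$ pieces have more than $4k_j$ intervals. So more than $n/2$ pieces are unmatched and have at most $4k_j$ intervals. One of them, say $A$, has length less than $u/(4n)$ in the $T$-bad cells. It thus has length more than $u/(4n)$ in the other cells, which we call *good*.

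Either $A$ contains a whole good cell, of length at least $u/(9n)$, or it overlaps at most $8k_j$ good cells. In both cases it has length at least $u/(32nk_j)$ in a single good cell. That cell has a fan outside $T$, who can be matched to $A$. This contradicts maximality and proves the claim.

Extend the matching to a permutation $\pi$ of $N$. Envy-freeness on layer $j$ gives
$$|A_{ij}|+|A_{ij}\cap H_i|\ge|A_{\pi(i)j}|+|A_{\pi(i)j}\cap H_i|.$$
When we sum over $i$, the lengths of the pieces cancel, leaving
$$\sum_i|A_{ij}\cap H_i|\ge\frac n4\cdot\frac u{32nk_j}=\frac u{128k_j}.$$
By feasibility, $\sum_j|A_{ij}\cap H_i|\le|H_i|$ for every $i$. Hence $\sum_j1/k_j\le128d/u$. By the Cauchy–Schwarz inequality, the size $n\sum_jk_j$ is at least $unm^2/(128d)$. ∎

## 5 Layerwise fairness with connected pieces

We now give each agent one interval of each layer, and allow cake to remain unallocated.

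### 5.1 Arbitrary densities

As a benchmark, we first drop envy-freeness. A moving knife in the style of Dubins and Spanier (1961) then secures more than half of the proportional share on every layer.

**Theorem 4.** *A feasible contiguous multi-allocation of share at least $1/(n+m-1)$ always exists. No larger share can be guaranteed.*

*Proof.* Call two agent–layer pairs *adjacent* if they have the same agent or the same layer.

> **Earliest-finish protocol**
>
> *Step 1.* For each pair $(i,j)$, cut $[0,1]$ into $n+m-1$ *candidate* intervals of equal $\mu_{ij}$-value.
>
> *Step 2.* Among the remaining candidates of unserved pairs, take one that ends first, and allocate it to its pair.
>
> *Step 3.* Delete the candidates of adjacent pairs that overlap it. Return to Step 2 while some pair is unserved.

If the allocated interval ends at $y$, then any deleted candidate $[a,b]$ of an unserved pair satisfies $a<y\le b$. So that pair loses at most one candidate. Each pair is adjacent to $n+m-2$ others, and therefore never runs out of candidates.

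For tightness, let $0<\varepsilon\le1$ and $\gamma=\varepsilon/2$, and rescale time to $[0,n+m-1]$. Everyone values layer 1 uniformly. For $z\in[m-1]$, everyone values layer $z+1$ uniformly on the window $[z-\gamma,z]$.

Suppose that the share is at least $(1+\varepsilon)/(n+m-1)$. Each interval on layer 1 then has length at least $1+\varepsilon$. None contains a window, since its owner needs part of that window on another layer. An interval starting at $x\le m-1-\gamma$ would contain the window with $z=\lceil x+\gamma\rceil$. So all $n$ intervals lie in a segment of length $n+\gamma<n(1+\varepsilon)$, which is impossible. ∎

With envy-freeness the answer changes sharply. In the worst case, nothing beats keeping only one facility open at a time.

**Theorem 5.** *A feasible contiguous LEF multi-allocation of share at least $1/(nm)$ always exists. No larger share can be guaranteed.*

*Proof.* Apply (F1) to the $nm$ measures $\mu_{ij}$ on a single copy of $[0,1]$, and let $A_{ij}$ be the interval assigned to $\mu_{ij}$. This proves existence.

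For tightness, let $0<\varepsilon\le1$, $\gamma=\varepsilon/4$ and $\beta=\varepsilon/8$, and rescale time to $[0,nm]$. Put $r=n(m-1)$, and list the pairs in $N\times\{2,\dots,m\}$ as $(a_z,j_z)$ for $z\in[r]$. Split $[z-1,z]$ into $H_z=[z-1,z-\gamma]$ and $W_z=[z-\gamma,z]$.

Agent $a_z$ values layer $j_z$ uniformly on $W_z$. On layer 1, the measure of agent $i$ is proportional to $|X|+w_i(X)$, where
$$w_i(X)=\sum_{z:\,a_z=i}\beta^z\,|X\cap H_z|.$$

Suppose that a feasible contiguous LEF multi-allocation has share at least $(1+\varepsilon)/(nm)$. Every interval on layer 1 then has length at least $(1+\varepsilon)/(1+\beta)\ge1+2\gamma$. Let $J=[x,y]$ be the leftmost of them, and let $b$ be its owner. From $x+n(1+2\gamma)\le nm$ we get $x+2\gamma\le r$, which is already absurd if $m=1$.

Put $z=\lceil x+2\gamma\rceil\in[r]$ and $a=a_z$. Then $J\supseteq[z-2\gamma,z]$, so $w_a(J)\ge\gamma\beta^z$.

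If $J$ overlaps $H_{z'}$ for some $z'\le z$, then $J$ contains $W_{z'}$. Agent $a_{z'}$ needs part of $W_{z'}$ on another layer, so $b\ne a_{z'}$. In particular $b\ne a$, and the interval $J'$ of $a$ on layer 1 lies to the right of the point $z$. Only sets $H_{z'}$ with $z'>z$ can therefore contribute to $w_b(J)$ or $w_a(J')$. Hence
$$w_b(J)+w_a(J')\le\sum_{z'>z}\beta^{z'}<2\beta^{z+1}=\gamma\beta^z\le w_a(J).$$
On the other hand, $a$ and $b$ do not envy each other on layer 1. Adding their two inequalities gives $w_b(J)+w_a(J')\ge w_b(J')+w_a(J)$, a contradiction. ∎

### 5.2 Densities bounded below

The last example uses agents who need a facility at one particular moment. If every moment has some value, a logarithmic gain is possible. This also shows that the logarithm in Theorem 3 cannot be removed for densities in $[\frac12,2]$.

**Theorem 6.** *If all densities are at least $\delta>0$, then a feasible contiguous LEF multi-allocation of share at least $\delta\ln(8m)/(260nm)$ exists. Conversely, for all $n\ge m$ there is an instance with densities in $[\frac12,2]$ in which every such multi-allocation has share $O(\log(2m)/(nm))$.*

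We will offer each agent several equally good options on each layer, and let her pick non-overlapping ones at the end. The first lemma creates the options. The second chooses slots on which any assignment of options is cheap.

**Lemma 5.** *Suppose that $k$ agents value each of $k$ disjoint intervals at $\alpha>0$ or more. Then one can choose a subinterval of each, and assign these bijectively to the agents without envy, so that everyone gets value at least $\alpha$.*

*Proof.* For $x\in\Delta^{k-1}$, keep the leftmost fraction $x_r/\max_hx_h$ of the $r$-th interval. Some interval is kept whole, so a favorite piece is worth at least $\alpha$ and has $x_r>0$. Apply (F2), where $C^i_r$ is the set of points at which piece $r$ is a favorite of $i$. ∎

**Lemma 6.** *Let $y(i,z)\ge0$ for $i\in N$ and $z\in[K]$. Suppose that $\sum_{i,z}y(i,z)\le KZ$ with $Z>0$, and let $0<D\le n$. Then there are numbers $\varphi_i\ge0$ with $\sum_i\varphi_i\le8nZ/D$, and a set $S\subseteq[K]$ with $|S|\ge Ke^{-D}/4$, such that*
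$$y(i,z)\le\min\{\varphi_i,2Z\}\qquad\text{for all }i\in N,\ z\in S.$$

*Proof.* Call $z$ *light* if $\sum_iy(i,z)\le2Z$. At least $K/2$ indices are light. Draw the $\varphi_i$ independently from the exponential distribution with mean $\theta=2Z/D$.

For a light $z$, the event that $\varphi_i\ge y(i,z)$ for all $i$ has probability $\exp(-\sum_iy(i,z)/\theta)\ge e^{-D}$. Conditional on this event, memorylessness shows that $\sum_i\varphi_i$ has mean at most $2Z+n\theta\le2n\theta$. So $\sum_i\varphi_i\le4n\theta$ with conditional probability at least $\frac12$.

The expected number of light $z$ for which both events occur is thus at least $Ke^{-D}/4$. Fix an outcome that reaches this number. ∎

*Proof of Theorem 6.* Let $D=\lfloor\frac12\ln(8m)\rfloor$. Then $1\le D\le n$ and $8m\ge e^{2D}\ge D^2e^D$. Cut time into $K=\lceil64nm/D\rceil$ equal slots, and note that $Ke^{-D}/4\ge nD$.

We process the layers one by one. Let $c(i,z)$ be the number of layers so far on which agent $i$ has an option in slot $z$. Put
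$$y(i,z)=2^{c(i,z)}-1,\qquad Z=\frac D8+\frac1K\sum_{i,z}y(i,z).$$

> **Protocol for one layer**
>
> *Step 1.* Apply Lemma 6, and choose $nD$ slots from $S$.
>
> *Step 2.* Apply Lemma 5 to these slots, with $D$ clones of each agent and $\alpha=\delta/K$.
>
> *Step 3.* Record the $D$ subintervals assigned to the clones of $i$ as her *options* on this layer.

An option of $i$ in slot $z$ raises $y(i,z)$ by $1+y(i,z)\le1+\varphi_i$. Since $D\le8Z$, one layer raises $Z$ by at most
$$\frac DK\Big(n+\frac{8nZ}D\Big)\le\frac{16nZ}K\le\frac{DZ}{4m}.$$
So $Z\le\frac D8e^{D/4}$ throughout. Just before $i$ receives an option in slot $z$, we therefore have
$$2^{c(i,z)}-1\le2Z\le\tfrac D4e^{D/4}\le e^{D/2}-e^{D/4}<2^D-1.$$
Thus $c(i,z)<D$ at that moment, and $c(i,z)\le D$ at the end.

Fix an agent. She has options in $D$ distinct slots on every layer, and each slot contains options of hers on at most $D$ layers. By Hall's theorem, she can pick one option per layer, all in distinct slots. Doing so for every agent gives a feasible contiguous multi-allocation.

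It is LEF because each agent weakly prefers each of her options to every option on the same layer. Its share is at least $\delta/K\ge\delta D/(65nm)\ge\delta\ln(8m)/(260nm)$.

For the converse, put $u=129\lceil\log_2(50m)\rceil/m$. If $u>1$, uniform densities rule out share $u/n$. If $u\le1$, Theorem 3 gives an instance in which share $u/n$ requires size greater than $nm$. A contiguous multi-allocation has size at most $nm$. ∎

## 6 Discussion

Every layer can be made envy-free within a feasible schedule, at a price governed by the number of layers. Several questions remain.

- **Complete allocations for every $n$.** Theorem 1 and Lemma 4 give the order $nm^2$ when $n$ is a power of two or $n=O(m)$. In the other cases our bounds are $\Omega(nm^2)$ and $O(n^2m)$. We do not know whether the waste in Theorem 2(1) can be avoided.

- **Intermediate shares.** Theorems 2(2) and 3 differ by a factor of order $\log(2/u)$. Theorem 6 closes this gap only at the contiguous end, and only for densities bounded below.

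- **Individual fragmentation.** Our bounds on size are totals. It would be interesting to guarantee $O(m)$ intervals to each agent on each layer. Without envy-freeness, do two intervals per agent and layer suffice for the full share $1/n$?

- **Computation.** The protocol of Theorem 4 needs only $O(nm(n+m))$ cut queries on single layers. Lemma 3 is not constructive, and the complexity of approximating its allocation is open.
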